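# When Are Adjacent Pairs the Best Control Nodes of a Ring Network?

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies where to put the control nodes of a stable, undirected, uniformly weighted ring so as to minimize the worst-case control energy over an infinite horizon. Pasqualetti, Zampieri and Bullo cut such a ring into equal clusters and controlled the two ends of each. They checked numerically, on five small rings, that the resulting evenly spaced adjacent pairs are optimal. We examine this observation for any number of clusters of even size $2L$, with edge weight $\beta$, self-loop weight $\alpha$, and spectral radius $\rho$. We prove that (i) adjacent pairs are the unique optimum, up to rotation, if $L\rho^2$ is below an absolute constant, and also for the cluster size and weights of the original experiment, (ii) for $\alpha=0$ they are asymptotically optimal as $L\to\infty$, the least energy being $(1+o(1))\beta^{-2L}/\sqrt{8\pi L}$, and (iii) they stay within a constant factor of the optimum for all sizes if and only if $2|\alpha|<(2\beta-|\alpha|)^2(2\beta+|\alpha|)$. Under the reverse strict inequality, which holds for the original weights, they lose a factor $O(L)$, and at least of order $L/\log L$ along a sequence of sizes. We also find the growth exponent of the energy when nodes are selected independently with fixed probability.

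## I. Introduction

The energy needed to steer a network can change by orders of magnitude with the choice of its control nodes. Many selection rules have been proposed, but the optimum that they aim at is rarely known, even on the simplest graphs.

The decoupled strategy of Pasqualetti, Zampieri and Bullo [1] partitions a network and actuates the boundary nodes of the clusters. On a ring it produces evenly spaced pairs of adjacent nodes. In [1, Section IV-C] this placement is reported to minimize the worst-case energy, on the basis of computations with two to six clusters of four nodes. The pattern is an unexpected optimum. It was designed to permit a distributed control law, and in large clusters it leaves some nodes about twice as far from an input as even spacing would. We ask whether it remains optimal on larger rings, and why.

**Related work** The placements that make a ring controllable are characterized arithmetically in [2], without reference to energy. On general networks node selection is NP-hard [3], and greedy methods have guarantees for certain Gramian metrics [4], [5]. Input placement on lattices is studied in [6], and the design of one unconstrained input vector in [7].

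Exponential growth of the energy with the number of nodes per input is proved in [1] and observed numerically in [8]. Potential theory gives further bounds [9] and, for a single input, exact exponents [10]. These results cannot decide our question, because the competing placements below share the same exponent. To our knowledge, the observation in [1] has been neither proved nor refuted.

Several of our tools are borrowed. We use analytic weights as in the theory of small eigenvalues of Hankel matrices [11], and all-pass completion as in [12]. Adding a few nodes to remove the blind frequencies of a periodic pattern is an idea from dynamical sampling [13]. The Appendix adapts to matrices the scalar fact that the geometric mean of a Riesz projection is at most the $L^1$ norm of the original function [14].

**Paper contributions** We make three main contributions. First, we attach a graph to each placement and use its forest structure to solve the placement problem exactly for weak weights, and for the example of [1] with any number of clusters (Section III). Second, we bound the energy of every placement for large clusters, with a leading constant that adjacent pairs attain when there are no self-loops (Sections IV-A and IV-B). Third, we find the exact set of weights for which adjacent pairs can be unboundedly worse than the optimum, and construct placements that beat them (Section IV-C). Section V quantifies the comparison with random placement made in [1].

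**Notation** We write $\|\cdot\|$ for the Euclidean and spectral norms. For an $m\times m$ matrix $X$, $\|X\|_*$ is the *mean* of its singular values and $\bar X$ is its entrywise conjugate. For a function on the unit circle, $\|f\|_{\mathbb T}^2$ is the mean of $\|f\|^2$. The space $\mathcal H^2$ consists of the series $f=\sum_{t\ge0}f_tz^t$ of finite norm. Unless stated otherwise, constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the weights. The symbol $o(1)$ refers to $L\to\infty$ with fixed weights, uniformly in the ring size and the placement.

## II. Network Model and Preliminary Results

Let the nodes be $\mathbb Z_n$, with $n$ even, and let $Se_j=e_{j+1}$. We consider
$$x(t+1)=Ax(t)+Bu(t),\qquad A=\alpha I+\beta(S+S^{-1}),$$
where $\beta>0$ and $\rho:=|\alpha|+2\beta<1$. The columns of $B$ are the vectors $e_k$, for $k$ in a *placement* $\mathcal K$ of $m$ nodes. The Gramian and the worst-case energy are
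$$W:=\sum_{t\ge0}A^tBB^{\mathsf T}A^t,\qquad E(\mathcal K):=1/\lambda_{\min}(W)\in(0,\infty].$$
Note that $x^*Wx=\|B^{\mathsf T}(zI-A)^{-1}x\|_{\mathbb T}^2$. Conjugation by $\operatorname{diag}((-1)^j)$ shows that $E(\mathcal K)$ does not depend on the sign of $\alpha$. We take $\alpha\le0$ unless stated otherwise.

In Sections III and IV we let $n=2LN$ and $m=2N$, with integers $L\ge2$ and $N\ge1$, and we compare
$$\mathcal P:=\{0,1\}+2L\mathbb Z\qquad\text{with}\qquad E^\star:=\min_{|\mathcal K|=m}E(\mathcal K).$$
The experiment in [1] has $\alpha=\beta=1/6$ and $L=2$.

**Example 1** ***(Even spacing fails)*** The eigenvector with entries $\sin(\pi j/L)$ vanishes on $L\mathbb Z$. Hence $E(L\mathbb Z)=\infty$. □

Define $T_0:=I$, $V_0:=0$ and, for $t\ge1$,
$$T_t:=S^t+S^{-t},\qquad V_t:=S^{t-1}+S^{t-3}+\dots+S^{1-t}.$$
These are polynomials in $A$ of degrees $t$ and $t-1$. For $t\geq 1$ they satisfy
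$$(S-S^{-1})V_t=S^t-S^{-t},\qquad e_t=V_te_1-V_{t-1}e_0.\tag{1}$$
We call $(T_tx)_k$ a *mirror sum* of $x$ at $k$.

Let $\lambda(\theta):=\alpha+2\beta\cos\theta$. For $z$ outside the range of $\lambda$, define $\zeta=\zeta(z)$ by $z=\alpha+\beta(\zeta+\zeta^{-1})$ and $|\zeta|<1$. The polynomials representing $T_t$ and $V_t$ are evaluated at $z$ by replacing $S$ with $\zeta$. From $zI-A=\beta\zeta^{-1}(I-\zeta S)(I-\zeta S^{-1})$ we obtain
$$(zI-A)^{-1}=\frac{\zeta}{\beta(1-\zeta^2)}\sum_{t\ge0}\zeta^tT_t,\qquad \det(zI-A)=\frac{\beta^n(1-\zeta^n)^2}{\zeta^{n}}.\tag{2}$$

The function
$$h(z):=\frac{\beta z}{\zeta(1/z)}=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log(1-z\lambda(\theta))\,d\theta\Big)$$
is analytic and zero-free for $|z|<1/\rho$, where Schwarz's lemma gives $|\zeta(1/z)|\le\rho|z|$. Consequently,
$$|\zeta|\le\rho,\quad |h\zeta|=\beta\quad\text{on }|z|=1;\qquad h\ge\beta/\rho,\quad |h-1|\le\rho^2\quad\text{on }[-\rho,\rho].\tag{3}$$
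Finally, let $h_*:=\max_\theta h(\lambda(\theta))$, and set
$$\omega_L:=\frac1{2\pi}\int_{-\pi}^{\pi}h(\lambda(\theta))^{2L}d\theta,\qquad \Delta:=(2\beta-|\alpha|)^2(2\beta+|\alpha|)-2|\alpha|.$$

**Lemma II.1** ***(Critical frequency)*** On $[0,\pi]$ the function $h(\lambda(\theta))$ has a unique maximizer $\theta_*$, and is strictly monotone on each side of it. If $\Delta>0$ then $0<\theta_*<\pi$, and otherwise $\theta_*=0$. The second derivative at $\theta_*$ is negative if $\Delta\ne0$. Moreover, if $\Pi$ is the coordinate projection on a coset of $q\mathbb Z$, where $q\mid n$ and $q\ge L$, then
$$\|h(A)^L\Pi\|^2=(1+o(1))\,\omega_L,\qquad \omega_L\gtrsim h_*^{2L}L^{-1/2}.\tag{4}$$

*Proof:* The integral formula gives $(\log h)''<0$ on $[-\rho,\rho]$ and $h'(0)=|\alpha|$. Thus $h'>0$ at the lower end of the spectrum. Differentiating $h^2-(1-\alpha z)h+\beta^2z^2=0$ shows that $h'(z)$ has the sign of $|\alpha|-2\beta\zeta(1/z)$.

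At the upper end $z=2\beta-|\alpha|$, this is the sign of $-\Delta$. The claim is immediate if $\alpha=0$ or $|\alpha|\ge2\beta$. Otherwise it holds because $\zeta$ decreases to the right of the spectrum and equals $|\alpha|/(2\beta)$ at the point $(4\beta^2-\alpha^2)/(2|\alpha|)$. The statements on $\theta_*$ follow, and Taylor expansion at $\theta_*$ gives the bound on $\omega_L$.

The eigenvalues of the circulant matrix $\Pi h(A)^{2L}\Pi$ on the coset are averages of $h(\lambda(\theta))^{2L}$ over $q$ equally spaced angles. Such an average differs from $\omega_L$ by at most the total variation divided by $q$, which is at most $4h_*^{2L}/L$. ∎

We call $x$ *hidden* if $B^{\mathsf T}T_tx=0$ for $0\le t\le L-2$. Equivalently, $x$ is orthogonal to every state reachable in $L-1$ steps. For a matrix $R$ with hidden columns, let
$$H_R(z):=\frac1{1-\zeta^2}\sum_{j\ge0}\zeta^jB^{\mathsf T}T_{L-1+j}R.$$

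**Lemma II.2** ***(Energy and hidden states)*** If $R$ has hidden columns, then
$$E(\mathcal K)\ge\beta^{2-2L}\sup_{f\in\mathcal H^2}\frac{\|h(A)^L\sum_tA^tRf_t\|^2}{\|H_Rf\|_{\mathbb T}^2},\tag{5}$$
where $0/0:=0$. Equality holds if $n=mL$ and $B^{\mathsf T}T_{L-1}R=I$. In particular, every hidden $x\ne0$ satisfies
$$E(\mathcal K)\ge\beta^{2-2L}\|h(A)^Lx\|^2/\|H_x\|_{\mathbb T}^2.\tag{6}$$

*Proof:* Let $v=h^Lf$ and $y=\sum_tA^tRv_t=h(A)^L\sum_tA^tRf_t$. The function $B^{\mathsf T}(zI-A)^{-1}y$ is the part with negative powers of
$$B^{\mathsf T}(zI-A)^{-1}Rv(z)=\beta^{-1}\zeta^LH_Rv.$$
By (3), $y^*Wy\le\beta^{2L-2}\|H_Rf\|_{\mathbb T}^2$, which proves (5).

If $v$ is a polynomial of degree less than $L$, only negative powers occur, and this inequality is an equality. Under the additional assumptions $H_R(\infty)=I$, so $y$ determines the polynomial $v$. Counting dimensions shows that every $y\in\mathbb C^n$ arises in this way. ∎

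**Lemma II.3** ***(Size of the mirror sums)*** Let $x':=\beta^\ell h(A)^{-\ell}x$. If a polynomial $p$ satisfies $|p|\le M|\zeta|^{-d}$ on the unit circle, with $d\le\ell$, then
$$\|B^{\mathsf T}p(A)x'\|\le M\rho^{\ell-d}(x^*Wx)^{1/2}.$$

*Proof:* By (3), $u:=p\,\beta^\ell h^{-\ell}\in\mathcal H^2$ has norm at most $M\rho^{\ell-d}$. Apply the Cauchy–Schwarz inequality to $\sum_tu_tB^{\mathsf T}A^tx$. ∎

We also use spectral factorization [15]. A real-analytic positive definite matrix function on the unit circle equals $O^*O$, where $O$ and $O^{-1}$ are analytic in the disc and continuous up to its boundary.

## III. Exact Optimality of Adjacent Pairs

For the placement $\mathcal P$, let $R$ have the column $e_{k+L-1}$ for odd $k\in\mathcal P$ and the column $e_{k-L+1}$ for even $k\in\mathcal P$. These are the middle nodes of the clusters. They are hidden, and
$$R^{\mathsf T}R=I,\qquad B^{\mathsf T}T_{L-1}R=I.\tag{7}$$
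We now show that every other placement has a hidden state that is seen more weakly.

**Theorem III.1** ***(Gap between adjacent pairs and other placements)*** Let $|\mathcal K|=2N$. If $\mathcal K$ is not a rotation of $\mathcal P$, then some hidden $x\neq0$, supported on nodes of one parity, satisfies
$$\|B^{\mathsf T}T_{L-1}x\|^2\le\tfrac12\|x\|^2.$$

*Proof:* Suppose that no such $x$ exists. Each of the $n$ vectors $T_te_k$, with $k\in\mathcal K$ and $0\le t<L$, is supported on one parity class. They form a basis, since otherwise some nonzero vector on one class would be orthogonal to all of them. Thus every vector has a unique representation $\sum_{k\in\mathcal K}u_k(A)e_k$ with $\deg u_k<L$.

Define the *mirror graph* on $\mathbb Z_n$ by the edges $\{k-t,k+t\}$, for $k\in\mathcal K$ and $1\le t<L$. By independence these edges are distinct. Call the $m$ edges with $t=L-1$ the *top edges*.

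*Step 1: Tree components.* A tree component contains exactly one control node, because it supports as many basis vectors as it has vertices. Deleting a top edge from it cuts off a subtree without control nodes. Put alternating signs $\pm1$ on this subtree, and zeros elsewhere. The resulting $x$ is hidden, and $\|B^{\mathsf T}T_{L-1}x\|=1$. By our supposition the subtree is a single vertex $j$, and so $e_j$ is hidden.

*Step 2: There are no cycles.* Suppose that the parity class $P$ contains a cycle, and let $Q$ be the other class. Summing the oriented edges of the cycle gives $\sum\pm(S^t-S^{-t})e_k=0$. By (1), the vector $y=\sum\pm V_te_k$ satisfies $(S-S^{-1})y=0$. It is supported on $Q$, and it is nonzero by uniqueness of representations. Hence the indicator $\mathbf 1_Q$ has a representation of degree at most $L-2$.

If $Q$ also contained a cycle, the same would hold for $\mathbf 1_P$. The identities $T_1\mathbf 1_Q=2\cdot\mathbf 1_P$ and $T_1\mathbf 1_P=2\cdot\mathbf 1_Q$ would then force each of the two degrees to exceed the other. So all components in $Q$ are trees.

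Since $\mathbf 1_Q$ is orthogonal to all hidden vectors, no $e_j$ with $j\in Q$ is hidden. By Step 1, $Q$ has no top edge, and therefore all control nodes have the same parity. Counting basis vectors on their class gives $m\lceil L/2\rceil=n/2$. Thus $L$ is even and $4\mid n$. But then a rotation of $(0,1,0,-1,\dots)$ is an eigenvector that vanishes on $\mathcal K$. It is orthogonal to the whole basis, a contradiction.

*Step 3: The gaps.* The top edges thus cut off $2N$ distinct leaves. Each leaf is at distance $L-1$ from the nearest control node on one side, and at least $L$ on the other. A gap between consecutive control nodes contains at most two such leaves, so at least $N$ gaps have length at least $2L-1$.

The $2N$ gaps have total length $2LN$. Hence $N$ of them have length $2L-1$ and the other $N$ have length $1$. Two consecutive gaps of length $1$ would give the dependence $T_1e_k=e_{k-1}+e_{k+1}$. The two lengths therefore alternate, and $\mathcal K$ is a rotation of $\mathcal P$. ∎

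**Theorem III.2** ***(Optimality for any number of clusters)*** There is an absolute constant $c_0>0$ with the following property. Assume that either

1. $L\rho^2\le c_0$, or
2. $L=2$ and $|\alpha|=\beta\le1/6$.

Then, for every $N$, the rotations of $\mathcal P$ are the only optimal placements.

*Proof:* Let $\mathcal K$ be any other placement, and let $x$ be a unit vector given by Theorem III.1.

In the first case all constants below are absolute. By (3), $h(A)^L=I+O(c_0)$. On the unit circle, $\|H_x\|\le2^{-1/2}+O(\rho)$, so (6) gives
$$\beta^{2L-2}E(\mathcal K)\ge2-O(\sqrt{c_0}).$$
For $\mathcal P$, equation (7) gives $H_R=I+O(\rho)$ and $\|\sum_tA^tRf_t\|^2\le\|f\|_{\mathbb T}^2/(1-\rho^2)$. Equality in (5) yields $\beta^{2L-2}E(\mathcal P)\le1+O(\sqrt{c_0})$. It suffices to take $c_0$ small.

In the second case take $\alpha=\beta$. For $\mathcal P$ and any $y$,
$$\|y\|^2=\|B^{\mathsf T}y\|^2+\|R^{\mathsf T}y\|^2,\qquad \|R^{\mathsf T}y\|\le\beta^{-1}\|B^{\mathsf T}Ay\|+2\|B^{\mathsf T}y\|.$$
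By the Cauchy–Schwarz inequality, $\beta^2E(\mathcal P)\le1+5\beta^2\le41/36$.

For $\mathcal K$, let $y_t=B^{\mathsf T}T_tx$. Then $y_0=0$, $\|y_1\|^2\le1/2$, $\|y_t\|\le2$, and $y_s\perp y_t$ when $s+t$ is odd. For $t=1,\dots,4$ the vectors $\beta^{-t}B^{\mathsf T}A^tx$ are
$$y_1,\quad 2y_1+y_2,\quad 6y_1+3y_2+y_3,\quad 16y_1+10y_2+4y_3+y_4.$$
Their squared norms are at most $1/2$, $6$, $75$ and $858$. Therefore
$$\frac{x^{\mathsf T}Wx}{\beta^2}\le\frac12+6\beta^2+75\beta^4+858\beta^6+\beta^{-2}\sum_{t\ge5}(3\beta)^{2t}<0.8,$$
and $\beta^2E(\mathcal K)>5/4>41/36$. ∎

The second case extends the computation of [1] to rings of every length divisible by four. The proof of the first shows that, as $L\rho^2\to0$, every other placement needs asymptotically at least twice the energy.

## IV. Control Energy for Large Clusters

In this section we fix the weights and let $L$ grow. The factor $h(A)^L$ then concentrates at the frequency $\theta_*$, and the location of this frequency decides how well adjacent pairs perform.

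### A. A bound for all placements

**Theorem IV.1** ***(Lower bound on the optimal energy)*** If $\Delta\ne0$, then
$$E^\star\ge\frac{1-o(1)}{2\pi}\int_{-\pi}^{\pi}g(\theta)^2d\theta,\qquad g(\theta):=\beta^{1-L}|\sin\theta|\,h(\lambda(\theta))^L.$$

*Proof:* Fix a placement. We may assume that $E(\mathcal K)\le\max g^2$, since otherwise it satisfies the bound. By (3), $\max g\ge\beta\rho^{-L}$.

*Step 1: All-pass completion.* Since $W=AWA+BB^{\mathsf T}$, there are real matrices $C,D$ for which
$$U=\begin{bmatrix}W^{-1/2}AW^{1/2}&W^{-1/2}B\\ CW^{1/2}&D\end{bmatrix}$$
is orthogonal. Its blocks are contractions, so
$$\|C\|^2\le E(\mathcal K),\qquad\|D\|\le1,\qquad\|CA^tB\|\le1.\tag{8}$$
Let $\Theta(z):=D+C(zI-A)^{-1}B$. Compute $\det(U-\operatorname{diag}(zI,0))$ once by a Schur complement, and once after multiplication by $U^{\mathsf T}$. This gives
$$\det\Theta(z)=\pm\det(I-zA)/\det(zI-A).$$

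*Step 2: Two estimates for one function.* For $|\zeta|<1$, let
$$F(\zeta):=\sum_{t\ge0}CT_tB\,\zeta^t=\beta(\zeta^{-1}-\zeta)(\Theta-D).$$
On $|\zeta|=1$, away from its poles, $F$ differs from $\tilde F:=\beta(\zeta^{-1}-\zeta)\Theta$ by at most $1$ in norm. By (2),
$$|\det\tilde F(e^{i\psi})|^{1/m}=(2+o(1))\,g(\psi)\,|1-e^{in\psi}|^{-2/m}.\tag{9}$$

Let $v_\theta$ be the unit Fourier vectors, indexed by the $n$ multiples of $2\pi/n$, and put $c(\theta):=\sqrt L\,\|Cv_\theta\|$. Then $c(-\theta)=c(\theta)$, and
$$\frac1n\sum_\theta c(\theta)^2=\frac{\operatorname{Trace}(CC^{\mathsf T})}m\le E(\mathcal K).\tag{10}$$
For every placement $\|B^{\mathsf T}v_\theta\|^2=1/L$, and so $\|Cv_\theta v_\theta^*B\|_*=c(\theta)/n$. Let $p_r(\psi):=1+2\sum_{t\ge1}r^t\cos t\psi$ be the Poisson kernel. Expanding each $T_t$ in the Fourier basis gives
$$(F+\bar F)(re^{i\psi})=\sum_\theta\big(p_r(\psi-\theta)+p_r(\psi+\theta)\big)Cv_\theta v_\theta^*B.$$
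Hence
$$\|(F+\bar F)(re^{i\psi})\|_*\le\frac2n\sum_\theta p_r(\psi-\theta)c(\theta).\tag{11}$$

*Step 3: Comparison near the critical frequency.* Fix $M>1$, on which constants may now depend, and let
$$J:=\{\theta\in[-\pi,\pi]:\ M^{-1}\le\sqrt L\,\big||\theta|-\theta_*\big|\le M\}.$$
Let $\theta_0\in J$. Since the maximum at $\theta_*$ is nondegenerate, $g(\theta_0)\gtrsim\max g$. Also $(\log g)'=O(\sqrt L)$ on the arc $J_0:=\{|\psi-\theta_0|\le L^{-3/5}\}$, so $g=(1+o(1))g(\theta_0)$ there.

Set $r:=1-L^{-2/3}$, $\zeta_0:=re^{i\theta_0}$, $\varepsilon:=g(\theta_0)/L$, and $d\nu:=p_r(\psi-\theta_0)\,d\psi/2\pi$. Apply Lemma A.1 to $F(s\zeta)$ and let $s\uparrow1$. Fatou's lemma, (11), and the semigroup property of Poisson kernels give
$$\exp\int\frac{\log\det(F^*F+\varepsilon^2I)}{2m}\,d\nu\le\frac2n\sum_\theta p_r(\theta_0-\theta)c(\theta)+\|F(\zeta_0)\|+\varepsilon.\tag{12}$$

We first bound the left side. The quantity $\det(F^*F+\varepsilon^2I)^{1/2m}$ is at least $\varepsilon$. It is also at least $|\det\tilde F|^{1/m}/(1+1/\varepsilon)$, because corresponding singular values of $F$ and $\tilde F$ differ by at most $1$. We use the second bound and (9) on $J_0$, and the first bound on its complement. The complement has measure $\nu(J_0^c)=O(L^{-1/15})$, so the loss there is $O(L^{-1/15}\log L)$ in the exponent.

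The last factor in (9) is negligible. Indeed,
$$\int\log|1-e^{in\psi}|\,d\nu=\log|1-\zeta_0^n|=o(1).$$
Under $\nu$ the angle $n\psi$ has a bounded density, namely a Poisson kernel of radius $r^n=o(1)$. By the Cauchy–Schwarz inequality, the part of this integral over $J_0^c$ is also $o(1)$. Thus the left side of (12) is at least $(2-o(1))g(\theta_0)$.

Next, the absolute values of the coefficients of $T_t$, as a polynomial in $A$, sum to $e^{O(t)}$. By (8), $\|CT_tB\|\le\min\{e^{O(t)},2\max g\}$. Splitting the series for $F$ at $t=L^{5/6}$ gives
$$\|F(\zeta_0)\|\le e^{O(L^{5/6})}+2L^{2/3}e^{-L^{1/6}}\max g=o(g(\theta_0)).$$

*Step 4: Integration.* We have $\frac1n\sum_\theta p_r(\theta_0-\theta)=p_{r^n}(n\theta_0)=1+o(1)$. Hence (12) and the Cauchy–Schwarz inequality yield, uniformly for $\theta_0\in J$,
$$g(\theta_0)^2\le\frac{1+o(1)}n\sum_\theta p_r(\theta_0-\theta)c(\theta)^2.$$
Integrating and using (10), we find $\frac1{2\pi}\int_Jg^2\le(1+o(1))E(\mathcal K)$. By Laplace's method, the limiting share of $\int g^2$ carried by $J$ tends to $1$ as $M\to\infty$. ∎

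### B. The energy of adjacent pairs

**Theorem IV.2** ***(Energy of adjacent pairs)*** For all stable weights and all sufficiently large $L$, $E(\mathcal P)\asymp\beta^{-2L}\omega_L$. If $\alpha=0$, then
$$E(\mathcal P)=(1+o(1))E^\star=(1+o(1))\frac{\beta^{-2L}}{\sqrt{8\pi L}}.$$

*Proof:* The general lower bound follows from (4) and (6), with $x=e_L$.

For the upper bound take $R$ as in (7). Let $Y_1$ exchange the two nodes of each pair, and let $Y_2$ exchange the two ends of each long gap. After lifting the ring to $\mathbb Z$, a middle node sees control nodes at distances $L-1,L,L,L+1$, and all others at distance at least $3L-1$. Thus, on the unit circle,
$$H_R=H+O(\rho^{2L}),\qquad H:=\frac{(I+\zeta Y_1)(I+\zeta Y_2)}{1-\zeta^2}.$$
The inverse of $H$ is uniformly bounded. The columns of $R$ form two cosets of $2L\mathbb Z$, so (4) gives $\|h(A)^LR\|^2\lesssim\omega_L$. Equality in (5) proves the first statement.

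Now let $\alpha=0$. Then $h$ is even, $h_*=h(0)=1$, and $\theta_*=\pi/2$. The matrix $h(A)$ preserves parity and the two cosets have opposite parities, so $\|h(A)^LR\|^2=(1+o(1))\omega_L$. For small $\delta>0$,
$$\|Ah(A)^LR\|\le\delta\|h(A)^LR\|+h(\delta)^L,$$
and hence $\|Ah(A)^LR\|=o(\sqrt{\omega_L})$. The numerator in (5) is therefore at most $\omega_L(\|f_0\|+o(1)\|f\|_{\mathbb T})^2$.

We claim that $\|Hf\|_{\mathbb T}\ge\|f_0\|$. A Fourier transform over the $N$ pairs reduces the claim to blocks with
$$Y_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad Y_2=\begin{bmatrix}0&\bar w\\w&0\end{bmatrix},\qquad|w|=1.$$
In one block, factor $H^*H=O^*O$ and let $\Gamma:=O(0)^*O(0)$. Then
$$\min_{f_0=v}\|Hf\|_{\mathbb T}^2=v^*\Gamma v,$$
and $\det\Gamma=1$ because $\det H=1$.

Since $\zeta(-z)=-\zeta(z)$, the map $f(z)\mapsto\operatorname{diag}(1,-1)f(-z)$ preserves $\|Hf\|_{\mathbb T}$. So $\Gamma$ is diagonal. Since $Y_1\bar Y_2Y_1=Y_2$, the map $f(z)\mapsto Y_1\overline{f(\bar z)}$ also preserves this norm. So the diagonal entries are equal, and $\Gamma=I$.

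It follows that $E(\mathcal P)\le(1+o(1))\beta^{2-2L}\omega_L$. Theorem IV.1 gives the matching lower bound on $E^\star$, because $\sin\theta_*=1$. Finally, $h(z)=1-\beta^2z^2+O(z^4)$, and Laplace's method gives $\omega_L\sim\beta^{-2}(8\pi L)^{-1/2}$. ∎

For $\alpha=0$, the bound of [1, Section III] is of order $(2\beta)^{-2L}$. Theorem IV.2 replaces it with the asymptotic value of the optimum.

### C. A better placement for rings with self-loops

When $\theta_*=0$, the costliest states vary slowly along the ring, and two adjacent inputs act on them in almost the same way. This suggests separating the nodes of each pair by a distance $a$. The construction below does so, and spends a few nodes on the standing waves that the wide pairs miss.

Let $\ell:=L+1$ divide $N$, and let $a$ divide $\ell$, with $3\le a\le\ell/2$. Define
$$\mathcal K_a:=(\{0,a\}+2\ell\mathbb Z)\cup(\{1,2\}+2\ell L\mathbb Z).$$
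This placement has $n/\ell+n/(\ell L)=m$ nodes.

**Theorem IV.3** ***(Energy of wide pairs)*** If $\Delta\le0$, then, with a constant independent of $a$,
$$E(\mathcal K_a)\lesssim\beta^{-2L}\Big(\frac{\omega_L}{a^2}+L^6\,h\big(\lambda(\tfrac{\pi}{2a})\big)^{2L}\Big).$$

*Proof:* Fix $x$, and let $\varepsilon^2:=x^*Wx$ and $x':=\beta^\ell h(A)^{-\ell}x$.

*Step 1: Mirror sums on $a\mathbb Z$.* Let $V_c^{(a)}$ be $V_c$ with $S$ replaced by $S^a$. As in (1),
$$e_{(c+1)a}=V^{(a)}_{c+1}e_a-V^{(a)}_ce_0,\qquad e_{-ca}=V^{(a)}_{c+1}e_0-V^{(a)}_ce_a.$$
For $0\le c<\ell/a$, these nodes represent each coset of $2\ell\mathbb Z$ in $a\mathbb Z$ once. Let $\Pi'$ project on either of the two cosets with index $c$. Translating the identities and applying Lemma II.3 gives
$$\|\Pi'T_tx'\|\lesssim\rho^{\ell-ca-t}\varepsilon,\qquad0\le t<a.\tag{13}$$

*Step 2: An interpolation identity.* If $\Pi$ projects on $a\mathbb Z$, then
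$$V_a=\sum_{t=0}^{a-1}V_{a-t}\Pi T_t.$$
By periodicity it suffices to test this on $e_j$ with $0\le j<a$. There it reads $V_ae_j=V_{a-j}e_0+V_je_a$, which is immediate from the definitions. Now $\|V_{a-t}\|\le a-t$, and $\sum_{c,t}(a-t)\rho^{\ell-ca-t}\le(1-\rho)^{-3}$. From (13) and (4) we obtain
$$\|V_ax'\|\lesssim\varepsilon,\qquad\|h(A)^\ell V_ax'\|\lesssim\sqrt{\omega_\ell}\,\varepsilon.\tag{14}$$

*Step 3: Low frequencies.* Let $Q$ be the Fourier projection on $|\theta|\le\pi/(2a)$. On its range, $V_a$ has eigenvalues $\sin(a\theta)/\sin\theta\ge2a/\pi$. By (14),
$$\|Qx\|\lesssim\beta^{-\ell}\sqrt{\omega_\ell}\,\varepsilon/a.$$

*Step 4: High frequencies.* The placement contains $\{0,1\}+2\ell L\mathbb Z$. By (1) and Lemma II.3, the restriction of $x'$ to $j+2\ell L\mathbb Z$ has norm $O(\varepsilon)$ for $1\le j\le2a$. Moreover, (1) and (14) give $\|(S^{2a}-I)x'\|\lesssim\varepsilon$.

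Moving in steps of $2a$, we see that $x'$ has norm $O(L^2\varepsilon)$ on each of the $2\ell L$ cosets. Hence $\|x'\|\lesssim L^3\varepsilon$. Since $\theta_*=0$,
$$\|(I-Q)x\|\lesssim\beta^{-\ell}h\big(\lambda(\tfrac\pi{2a})\big)^\ell L^3\varepsilon.$$
Add the squares of the last two estimates. Replacing $\ell$ by $L$ changes only the constant. ∎

**Corollary IV.4** ***(Threshold in the weights)*** Let $\kappa(L,N):=E(\mathcal P)/E^\star$.

1. The ratio $\kappa$ is bounded over all $L\ge2$ and $N\ge1$ if and only if $\Delta>0$.
2. If $\Delta<0$, then $\kappa\lesssim L$ for all $L$ and $N$. Moreover, $\kappa\gtrsim L/\log L$ whenever $L+1$ is a power of two that divides $N$.

*Proof:* For fixed $L$, equation (1) and Lemma II.3 bound $E(\mathcal P)$ independently of $N$, while $E^\star\ge1-\rho^2$. Since also $\kappa\ge1$, only large $L$ matter.

By Laplace's method, the bound in Theorem IV.1 has order $\beta^{-2L}\omega_L$ if $\Delta>0$, and order $\beta^{-2L}\omega_L/L$ if $\Delta<0$. With Theorem IV.2, this gives both upper bounds on $\kappa$.

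Let $\Delta\le0$. Fix $a$, take $N=L+1$, and let $L\to\infty$ with $a\mid L+1$. The second term in Theorem IV.3 becomes negligible, so $\liminf\kappa\gtrsim a^2$. As $a$ is arbitrary, $\kappa$ is unbounded.

If $\Delta<0$, then $h(\lambda(\theta))\le h_*e^{-b\theta^2}$ on $[0,\pi]$ for some $b>0$. Take for $a$ the largest power of two with $a^2\le b'L/\log L$. For small $b'>0$,
$$L^6h\big(\lambda(\tfrac\pi{2a})\big)^{2L}\le h_*^{2L}L^{-2}\lesssim\omega_L/a^2.$$
Thus $\kappa\gtrsim a^2\gtrsim L/\log L$. ∎

**Example 2** ***(The ring of [1])*** If $\alpha=\beta$, then $\Delta=3\beta^3-2\beta<0$. For $\beta=1/6$, adjacent pairs are therefore exactly optimal for clusters of four nodes, and yet lose an unbounded factor along a sequence of larger clusters. □

## V. Random Placement of the Control Nodes

The simulations in [1] indicate that random placement does not keep the energy bounded as the ring grows. We now identify the rate.

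**Theorem V.1** ***(Energy of a random placement)*** Let each node belong to $\mathcal K$ independently with fixed probability $p\in(0,1)$. As $n\to\infty$ through even integers,
$$\frac{\log E(\mathcal K)}{\log n}\to\frac{\log(h_*/\beta)}{|\log(1-p)|}\quad\text{in probability.}$$

*Proof:* Let $\tau:=\log n/(2|\log(1-p)|)$, and fix $\delta\in(0,1)$.

For the lower bound take $L=\lfloor(1-\delta)\tau\rfloor$. Each of $\lfloor n/2L\rfloor$ disjoint blocks of $2L$ nodes is uncontrolled with probability at least $n^{\delta-1}$. With probability tending to one, some block is uncontrolled, and a middle node of that block is hidden. By (4) and (6), $E(\mathcal K)\gtrsim(h_*/\beta)^{2L}L^{-1/2}$.

For the upper bound take $\ell=\lceil(1+\delta)\tau\rceil$ and $M=\lceil\log^2n\rceil$. By union bounds, with probability tending to one:

- (a) every interval of $M$ nodes contains two adjacent control nodes;
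- (b) no interval of $3M$ nodes contains two disjoint runs of $\ell-1$ uncontrolled nodes.

Fix $x$, and let $\varepsilon^2:=x^*Wx$ and $x':=\beta^\ell h(A)^{-\ell}x$. Let $Z$ be the set of nodes within distance $\ell-1$ of an adjacent pair of control nodes. By (1), its reflection, and Lemma II.3, $x'$ has norm $O(\varepsilon)$ on $Z$. By (a), the complement of $Z$ consists of intervals of fewer than $M$ nodes. No mirror sum with $t<\ell$ involves two of these intervals.

On vectors supported in one interval, the map $y\mapsto(B^{\mathsf T}T_ty)_{t<\ell}$ is injective. Indeed, for a nonzero vector in its kernel, the $\ell-1$ nodes beyond each end of the support must be uncontrolled, contrary to (b).

The matrix of this map has entries $0$ and $1$, with at most two ones in each row. View its rows as edges of a graph. By injectivity, each component contains an odd cycle or a row with a single one. Following a path to it expresses any coordinate through $O(M)$ rows, with bounded coefficients. The smallest singular value is therefore at least $M^{-O(1)}$.

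Lemma II.3 now gives $\|x'\|\le M^{O(1)}\varepsilon$, so $E(\mathcal K)\le M^{O(1)}(h_*/\beta)^{2\ell}$. Let $\delta\to0$. ∎

For $\alpha=\beta=1/6$ and $p=1/2$ the exponent is approximately $2.62$. At the same density, the proof of Theorem III.2 shows that adjacent pairs need energy at most $41$, for any number of clusters.

## VI. Conclusion

For uniform rings and clusters of even size, we have shown that the placement of [1] is exactly optimal for weak weights and for the original example. It is asymptotically optimal without self-loops, and it is optimal up to a constant factor precisely when $\Delta>0$.

Our results leave open (i) whether adjacent pairs are exactly optimal for every $L$ when $\alpha=0$, (ii) the optimal placement for large $L$ when $\Delta<0$, where we determine the energy only up to a factor $O(L)$, or $O(\log L)$ for special sizes, and (iii) the cases of odd cluster size and of higher-dimensional tori.

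## Appendix

We prove the inequality used in Theorem IV.1. The regularization by $\varepsilon$ lets us apply it near one frequency, even though the determinant is exponentially smaller elsewhere.

**Lemma A.1** ***(Determinant and real part)*** Let $F$ be an $m\times m$ matrix function analytic near the closed unit disc. Let $\nu$ be the Poisson measure of a point $\zeta_0$ in the open disc, and let $\varepsilon>0$. Then
$$\exp\int\frac{\log\det(F^*F+\varepsilon^2I)}{2m}\,d\nu\le\int\|F+\bar F\|_*\,d\nu+\|F(\zeta_0)\|+\varepsilon.$$

*Proof:* Factor $F^*F+\varepsilon^2I=O^*O$ on the circle. Since $\log|\det O|$ is harmonic, the left side equals $|\det O(\zeta_0)|^{1/m}$, which is at most $\|O(\zeta_0)\|_*$.

The analytic functions $U_1:=FO^{-1}$ and $U_2:=\varepsilon O^{-1}$ are contractions on the circle, and hence in the disc. On the circle,
$$O=U_1^*(F+\bar F)-U_1^*\bar F+\varepsilon U_2^*.$$
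The last two terms are anti-analytic, so their $\nu$-means are their values at $\zeta_0$. These values have norms at most $\|F(\zeta_0)\|$ and $\varepsilon$. Integrate the identity against $\nu$ and apply the triangle inequality for $\|\cdot\|_*$. ∎
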